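# Exponential Locality of KL Semi-Unbalanced Barycenters of Log-Lipschitz Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-unbalanced optimal transport (SUOT) barycenters resist outliers and class imbalance in experiments. We prove a locality principle that accounts for both effects. Consider any number of probability sources in $\mathbb R^d$, Kullback–Leibler (KL) penalties, and smooth, uniformly twisted costs of quadratic growth. Suppose the sources have positive log-Lipschitz densities on a ball of radius $R$. Rescale each source by any constant and change it arbitrarily outside the ball, allowing relative mass up to $e^{cR^2}$. Near the centre, the transport maps and the shape of the barycenter then change by at most $Ce^{-cR}/\sqrt{G(0)}$, where $G$ is the geometric mean of the densities. No regularity of the maps is assumed. The orders $R$ and $R^2$ in the exponents are optimal, and among smooth divergences only KL is local for this class of costs. For coarsely uniform sources that may have atoms, the weights given to the data are always local if there are two sources or $d\le2$. This can fail in every other case.

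## 1 Introduction

An optimal transport (OT) barycenter merges several data distributions into one. Because it must use all the mass of every source, an error anywhere can affect it everywhere. Take two copies of the uniform distribution on $[-2R,2R]$, and in one of them move the piece $[-2R,-2R+1]$ to $[2R,2R+1]$. Nothing has changed near the origin, yet both maps to the barycenter shift there by $1/2$, however large $R$ is.

Gazdieva et al. (2025) proposed the first continuous solver for the SUOT barycenter, in which the sources may be reweighted at a price. In their experiments, distant outliers and changes of class proportions leave the remaining modes essentially in place. Their theorems concern duality and optimization error. They leave open why the exact barycenter behaves in this way, how much contamination it tolerates, and which penalty to use.

We study these questions by measuring how far a change in the data can propagate. The main difficulty is that the optimality conditions form a Monge–Ampère system whose solutions need not be smooth, so they cannot simply be linearized.

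Our **contributions** are as follows:

1. For KL penalties, admissible costs (§2.1) and locally log-Lipschitz densities, we prove that a change of the data at distance $t$ is discounted by $e^{-\alpha t}$. The changed data may be singular, subject to coarse mass bounds. The same inequality covers outliers, class imbalance and sampling (§4).
2. We show that exponential decay and the tolerated mass $e^{cR^2}$ are optimal up to constants in the exponents. We also show that every other smooth divergence loses locality for some admissible cost (§5.1).
3. For coarsely uniform sources without densities, we prove that the source weights remain local when there are two sources or $d\le2$. We give counterexamples, with quadratic cost, in all remaining cases (§5.2).

**Notations.** There are $K\ge2$ sources with weights $\lambda_k>0$ summing to one, and $\lambda_*=\min_k\lambda_k$. A *source* is a nonzero finite measure on $\mathbb R^d$ with compact support, and $|\mathbb P|$ is its mass. Balls $B(x,t)$ are closed, and $B_t=B(0,t)$. A *unit cube* is a set $z+[0,1)^d$ with $z\in\mathbb Z^d$. A prime marks an object of the perturbed problem, never a derivative.

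## 2 Background

### 2.1 Semi-unbalanced optimal transport

Let $\mathcal Y\subset\mathbb R^d$ be compact and let $\mathbb Q$ be a probability measure on $\mathcal Y$. Define
$$\mathrm{SUOT}_{c,\psi}(\mathbb P,\mathbb Q)=\min_{\pi:\ \pi_y=\mathbb Q}\int c\,d\pi+\int\psi\Big(\frac{d\pi_x}{d\mathbb P}\Big)d\mathbb P,$$
where $\pi_x\ll\mathbb P$ and $\pi_y$ are the marginals of $\pi$. The generator $\psi\ge0$ is convex, lower semicontinuous and superlinear, and vanishes only at $1$.

Except in Theorem 4 we use the KL generator $\psi(u)=\tau(u\log u-u+1)$. Dividing costs by $\tau$ and lengths by $\sqrt\tau$, **we take $\tau=1$**.

A cost $c\in C^1(\mathbb R^d\times\mathbb R^d)$ is *admissible*, with constant $\Lambda\ge1$, if:

- **(C1)** $\nabla c$ is $\Lambda$-Lipschitz.
- **(C2)** $|y-\tilde y|\le\Lambda|\nabla_xc(x,y)-\nabla_xc(x,\tilde y)|$, and likewise with the two variables exchanged.
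- **(C3)** $c(x,x)\le\Lambda$ and $c(x,y)\ge\Lambda^{-1}|x-y|^2-\Lambda$.

Examples include $\frac12|x-y|^2$ and every strongly convex function of $x-y$ with Lipschitz gradient. We impose no Ma–Trudinger–Wang condition, without which optimal maps can be discontinuous even for smooth densities (Loeper, 2009).

### 2.2 Semi-unbalanced barycenters

Fix admissible costs $c_1,\dots,c_K$. A SUOT barycenter minimizes $\sum_k\lambda_k\mathrm{SUOT}_{c_k,\psi}(\mathbb P_k,\mathbb Q)$ over probability measures $\mathbb Q$ on $\mathcal Y$.

Continuous functions $f_k$ on $\mathcal Y$ are *congruent* if $\sum_k\lambda_kf_k=0$. Put
$$\phi_k(x)=\min_{y\in\mathcal Y}\{c_k(x,y)-f_k(y)\},\qquad x\in\mathbb R^d,$$
and call $(x,y)$ a *contact pair* if $y$ attains the minimum. A **solution** consists of congruent $f_k$ and measures $\gamma_k$, concentrated on contact pairs, with marginals
$$(\gamma_k)_x=\mu_k:=e^{-\phi_k}\mathbb P_k,\qquad(\gamma_k)_y=\nu\quad\text{for all }k.$$

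The next proposition restates the known duality in this normalization. The congruence constant $m$ of Gazdieva et al. equals $-\log|\nu|$.

**Proposition 1.** *For every solution, $\nu/|\nu|$ is a barycenter with optimal plans $\gamma_k/|\nu|$. Every barycenter and family of optimal plans arises in this way, and $\phi_k$ is unique $\mathbb P_k$-a.e. If $a_k>0$ and $a=\prod_ka_k^{\lambda_k}$, then $(f_k+\log(a/a_k),\,a\gamma_k)$ is a solution for the sources $a_k\mathbb P_k$.*

At a contact pair, (C1) gives
$$\phi_k(x+z)\le\phi_k(x)+\nabla_xc_k(x,y)\cdot z+\tfrac\Lambda2|z|^2. \tag{1}$$
The analogous inequality holds for $f_k$ on $\mathcal Y$. In particular, $\frac\Lambda2|x|^2-\phi_k$ is convex. By (C2), Lebesgue-almost every $x$ has a unique contact point $T_k(x)$, and $\nabla_xc_k(x,T_k(x))=\nabla\phi_k(x)$.

A continuous solver learns the *maps* $T_k$ and the *source weights* $e^{-\phi_k}$. The latter are used to reject outliers.

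### 2.3 Perturbation setup

Assume throughout that $B_R\subset\mathcal Y$. Let $p_k>0$ be functions on $B_R$ whose logarithms are $L$-Lipschitz, and set
$$G=\prod_kp_k^{\lambda_k},\qquad r=\sqrt d+L,\qquad\beta=\frac{\lambda_*}{6\Lambda}.$$
Sources $\mathbb P_k$ are **controlled** by $(p_k)$ if, for every $k$ and every unit cube $D\subset B_R$,
$$e^{-r^2}\le\frac{\mathbb P_k(D)}{\int_Dp_k}\le e^{r^2},\qquad|\mathbb P_k|\le p_k(0)\,e^{\beta R^2/32}. \tag{2}$$
Controlled sources may be singular. Outside $B_R$, only their total mass is restricted.

## 3 Related Works

**Robust transport and barycenters.** Barycenters with relaxed marginals have been studied by Séjourné et al. (2022), Beier et al. (2023) and, for Gaussians, Nguyen et al. (2024). Balaji et al. (2020) and Nietert et al. (2022) bound the effect of a fraction of outliers on robust transport *values*. Eyring et al. (2024) demonstrate the benefit of unbalanced maps under class imbalance. We bound maps and barycenters locally, and the outliers may carry almost all the mass.

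**Stability and regularity.** Global stability estimates are known for balanced maps (Delalande & Mérigot, 2023; Mérigot, 2026; Wang & Wang, 2026) and barycenters (Carlier et al., 2024). By the example in §1, balanced problems admit no estimate of our kind. Gallouët et al. (2021) deduce regularity of two-marginal unbalanced OT from the balanced theory. To our knowledge, exponential locality is new even for two-marginal unbalanced OT with quadratic cost.

**Methods.** Exponentially weighted energy estimates are classical for linear elliptic equations (Agmon, 1982). Lemma 2 below is a weighted form of a subdifferential estimate of Carlier et al. (2025). Inequality (6) is close to the duality-gap estimates of Mérigot (2026) and Wang & Wang (2026). The main new ingredient is inequality (5), which replaces ellipticity. The counterexample in §5.2 borrows the idea of embedding a branching tree in $\mathbb Z^3$ from the theory of random walks (Doyle & Snell, 1984).

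## 4 Locality of the Barycenter

In §4.1 we state the main estimate, and in §4.2 we apply it. All proofs are in Appendix A.

### 4.1 The main estimate

We first show that mass moves only a bounded distance.

**Theorem 1 (Finite range).** *There is $C_0=C_0(\Lambda,\lambda_*)\ge\Lambda$ with the following property. Let $\ell=C_0r$ and $R\ge32\ell$. For every solution with controlled sources:*

*(a) $|\phi_k-\log(p_k/G)|\le\ell^2$ and $|f_k+\log(p_k/G)|\le\ell^2$ on $B_{R/2}$.*

*(b) $\phi_k$ is $\ell$-Lipschitz on $B_{3R/8}$, and every contact pair with $x$ or $y$ in $B_{3R/8}$ has $|x-y|\le\ell$.*

From now on $R\ge32\ell$. We compare two solutions near the origin by
$$\mathrm{Err}=\sum_k\int_{B_{3\ell}}\big(|\phi_k-\phi_k'|+|T_k-T_k'|\big)dx+\frac1{G(0)}\sup_\zeta\Big|\int\zeta\,d(\nu-\nu')\Big|,$$
where $\zeta$ ranges over $1$-Lipschitz functions vanishing outside $B_{3\ell}$. By Theorem 1, $\nu(B_{2\ell})$ is comparable to $G(0)$, so the last term is a relative error.

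**Theorem 2 (Exponential locality).** *Let $(\mathbb P_k)$ and $(\mathbb P_k')$ be controlled by $(p_k)$, and let $\mathbb P_k$ have density $p_k$ on $B_R$. Choose any $\delta\in(0,1]$ and any grid of cubes of diameter $\delta$. For $x\in B_{R/2}$ in the grid cell $D$, put*
$$h_k(x)=\Big|\sqrt{\mathbb P_k'(D)/\mathbb P_k(D)}-1\Big|.$$
*Then any solutions of the two problems satisfy*
$$\mathrm{Err}^2\le C\int_{B_{R/2}}\Big[e^{-\alpha|x|}\Big(\delta^2+\sum_kh_k(x)^2\Big)+e^{-\alpha R/4}\Big]\frac{G(x)}{G(0)}\,dx, \tag{3}$$
*where $\alpha=(128\Lambda\sqrt d\,\ell)^{-1}$ and $C=C(d,L,\Lambda,\lambda_*)$.*

The terms $h_k^2$ form a squared Hellinger distance at resolution $\delta$, discounted exponentially in space. The constants depend neither on the supports nor on any Poincaré constant, so the sources may have arbitrarily many modes. In the original units the decay length is
$$\alpha^{-1}=C(\Lambda,\lambda_*)\,\sqrt d\,\big(\sqrt{\tau d}+\tau L\big).$$
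Thus $\tau$ bounds the distance over which the data interact.

### 4.2 Outliers, class imbalance and samples

**Corollary 1.** *Let $\mathbb P_k$ be probability sources with densities $p_k$ on $B_R$. Let $\mathbb P_k'=a_k\mathbb P_k$ on $B_R$, with arbitrary $a_k>0$. Let $\mathbb P_k'$ be arbitrary elsewhere, subject to*
$$\max\{1,|\mathbb P_k'|/a_k\}\le p_k(0)e^{\beta R^2/32}.$$
*Then the solutions for $(\mathbb P_k)$ and $(\mathbb P_k'/a_k)$ satisfy $\mathrm{Err}^2\le Ce^{-\alpha R/4}/G(0)$.*

By Proposition 1, dividing by $a_k$ changes neither the maps nor the normalized barycenter. The corollary has three consequences.

- **Outliers.** Distant outliers barely move the maps near the origin, even if they vastly outweigh the inliers and are coordinated across sources. They may create a distant mode in the barycenter, but near the origin this only rescales it, up to the stated error.
- **Class imbalance.** Suppose a class fills $B_R$ and its proportion in source $k$ is multiplied by $a_k$. Near the origin, up to the same error, the maps are unchanged and $\nu$ is multiplied by $\prod_ka_k^{\lambda_k}$. No empty gap between classes is needed.
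- **Local computation.** To find the maps near the origin to accuracy $\varepsilon$, one may discard all data beyond distance $C\log(2+1/(\varepsilon^2G(0)))$, provided this radius is at most $R$.

**Corollary 2.** *Let $\mathbb P_k$ be probability sources with densities $p_0\le p_k\le\kappa p_0$ on $B_R$, and let $np_0\ge1$. Let $\mathbb P_k'$ give mass $1/n$ to each of $n$ independent samples from $\mathbb P_k$, and to each of at most $N$ further points outside $B_R$. Assume $1+N/n\le p_0e^{\beta R^2/32}$. For $t\ge1$, with probability at least $1-t^{-1}-2K(2R)^de^{-np_0/8}$,*
$$\mathrm{Err}^2\le C\kappa t\big[(np_0)^{-2/(d+2)}+e^{-\alpha R/8}\big]$$
*simultaneously for all choices of the further points.*

## 5 Sharpness and Counterexamples

### 5.1 The exponents and the divergence

**Theorem 3.** *Take $K=2$, equal weights, quadratic costs and $p_k\equiv1$. For all large $R$, each of the following occurs for sources that all equal Lebesgue measure on $B_R$, with $c=c(d)>0$.*

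*(a) Both families are controlled, and $\int_{B_1}|T_1-T_1'|\ge ce^{-R}$.*

*(b) $(\mathbb P_k)$ is controlled, $(\mathbb P_k')$ differs from it by one atom of mass $e^{5R^2}$, and $\int_{B_1}|T_2-T_2'|\ge cR$.*

The unit mass constraint couples all regions through the congruence constant. For KL, this constant only rescales the barycenter. For other divergences it can change its shape.

**Theorem 4 (Only KL is local).** *Suppose the conjugate $\overline\psi$ is $C^1$ and its derivative equals $1$ only at $0$. Suppose $\psi$ is not a multiple of the KL generator. Then there is an admissible cost, and for each $R$ two families of probability sources, with these properties:*

- *On $B_R$, all sources have the same constant density, of order $R^{-d-1}$.*
- *The two barycenters, conditioned on $B_1$, have different limits as $R\to\infty$.*

This applies to the $\chi^2$ penalty and to the normalized softplus penalty $\overline\psi(t)=2\log\frac{1+e^t}2$.

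### 5.2 Sources without densities

Without a density, locality depends on the dimension and on the number of sources.

**Theorem 5 (Dichotomy).** *Let $(\mathbb P_k)$ and $(\mathbb P_k')$ be controlled by $p_k\equiv1$, with any fixed $L\ge0$ in (2). Assume $\mathbb P_k=\mathbb P_k'$ on $B_R$, and put $I=\sum_k\int_{B_{3\ell}}|\phi_k-\phi_k'|\,d\mathbb P_k$.*

*(a) If $K=2$, then $I\le C(\log R)/R$.*

*(b) If $d\le2$, then $I\le C/\sqrt{\log R}$.*

*(c) If $K\ge3$ and $d\ge3$, there are weights $\lambda_k$ and a constant $c>0$ such that, for quadratic costs and every large $R$, some finitely supported sources of this kind have $I\ge c$.*

Thus bounded displacement does not by itself imply locality, and the density assumption in Theorem 2 cannot be dropped.

## 6 Discussion

Under our assumptions, robustness to outliers and to class imbalance have a common cause. The KL barycenter near a point depends, up to an exponentially small error, only on the nearby shapes of the sources. Locality is a reason to prefer KL to other smooth penalties. It also separates continuous sources from arbitrary discrete ones, although samples from continuous sources inherit it up to statistical error. Limitations are discussed in Appendix B.

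## A Proofs

We often glue the plans $\gamma_k$ along $\nu$ into one measure $\gamma$ on tuples $(x_1,\dots,x_K,y)$. By congruence,
$$\sum_k\lambda_k\phi_k(x_k)\le\sum_k\lambda_kc_k(x_k,y)\quad\text{for all tuples, with equality }\gamma\text{-a.e.} \tag{4}$$

### A.1 Proof of Proposition 1

Let $\pi_k$ be probability plans with first marginals $\sigma_k$ and a common second marginal. For congruent $f$, their objective value is at least
$$\Psi(\sigma,f)=\sum_k\lambda_k\Big[\int\phi_k\,d\sigma_k+\mathrm{KL}(\sigma_k\|\mathbb P_k)\Big].$$
Equality holds exactly when the plans are concentrated on contact pairs. By the Gibbs principle, the unique minimizer of $\Psi(\cdot,f)$ is $\sigma_k=e^{-\phi_k}\mathbb P_k/Z_k$, where $Z_k$ normalizes. Hence every solution gives optimal plans.

For the converse, we use the duality of Carlier & Ekeland (2010). For continuous costs on compact sets and fixed $\sigma$, it states that the minimum of $\sum_k\lambda_k\int c_k\,d\pi_k$ equals the supremum of $\sum_k\lambda_k\int\phi_k\,d\sigma_k$ over congruent $f$.

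Let $\mathcal X$ be a compact set containing the supports. For $k<K$, replace $f_k$ by $\min_{x\in\mathcal X}\{c_k(x,\cdot)-\phi_k(x)\}\ge f_k$, and restore congruence by lowering $f_K$. No $\phi_k$ decreases on $\mathcal X$. We may therefore restrict $f$ to the compact convex set of congruent tuples that have a fixed Lipschitz bound and vanish at a fixed point.

The function $\Psi$ is convex and lower semicontinuous in $\sigma$, and concave and continuous in $f$. Sion's minimax theorem gives $f$ for which $\min_\sigma\Psi(\sigma,f)$ is the optimal value. Every optimal family then satisfies both equality conditions above. Adding constants with zero weighted sum to the $f_k$ makes all $Z_k$ equal to one number $Z$, and $\gamma_k=Z\pi_k$ is a solution.

Strict convexity of KL determines $\sigma_k$, and the optimal value determines $Z$. So $\phi_k$ is unique $\mathbb P_k$-a.e. The scaling statement follows by substitution. ∎

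### A.2 Proof of Theorem 1

Here $A$ denotes constants depending only on $\Lambda$ and $\lambda_*$. Fix $x\in B_{R/2}$.

**Part 1. Smoothed mass.** We claim that
$$J_k:=\int e^{-\beta|z-x|^2}d\mathbb P_k(z)\le e^{Ar^2}p_k(x).$$
If $z$ and $v$ lie in one unit cube, then $|z-x|^2\ge\frac12|v-x|^2-r^2$. By (2), the unit cubes contained in $B_R$ contribute at most
$$e^{2r^2}p_k(x)\int e^{-\beta|v|^2/2+L|v|}dv\le e^{2r^2+L^2/\beta}(4\pi/\beta)^{d/2}p_k(x).$$
All other points have $|z-x|\ge R/4$. They contribute at most
$$p_k(0)e^{-\beta R^2/32}\le p_k(x)e^{LR/2-\beta R^2/32}\le p_k(x)e^{2L^2/\beta}.$$

**Part 2. Retained mass.** Fix $j$. If $|x_j-x|\le2r$, then $|x_k-x|^2\le3(|x_k-y|^2+|x_j-y|^2+4r^2)$. By (C3) and the choice of $\beta$,
$$\beta\sum_k\lambda_k|x_k-x|^2\le\sum_k\lambda_kc_k(x_k,y)+\Lambda+r^2.$$
Use the equality in (4), Hölder's inequality and $e^{\phi_k}\mu_k=\mathbb P_k$:
$$\mu_j(B(x,2r))\le e^{\Lambda+r^2}\int\prod_k\Big(e^{\phi_k(x_k)-\beta|x_k-x|^2}\Big)^{\lambda_k}d\gamma\le e^{\Lambda+r^2}\prod_kJ_k^{\lambda_k}\le e^{Ar^2}G(x).$$

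**Part 3. Potentials.** By (1), $\phi_j\le\phi_j(x)+2\Lambda r^2$ on a half of $B(x,2r)$. This half-ball contains a ball of radius $r$, hence a unit cube. By (2),
$$\mu_j(B(x,2r))\ge e^{-\phi_j(x)-Ar^2}p_j(x).$$
Write $b_j=\log(p_j/G)$. Part 2 now gives $\phi_j\ge b_j-Ar^2$ on $B_{R/2}$.

Since $f_j(x)+\phi_j(x)\le c_j(x,x)\le\Lambda$, we get $f_j+b_j\le Ar^2$ for every $j$. These functions have zero weighted sum, so also $f_j+b_j\ge-Ar^2$. Finally, $\phi_j\le\Lambda-f_j\le b_j+Ar^2$.

**Part 4. Displacements.** By Part 3, $\phi_k$ and $f_k$ oscillate by at most $Ar^2$ on every ball of radius $r$ centred in $B_{3R/8}$. Let $(x,y)$ be a contact pair with $x\in B_{3R/8}$. Applying (1) with $z$ of length $r$ opposite to the gradient gives $|\nabla_xc_k(x,y)|\le Ar$. This proves the Lipschitz bound. If instead $y\in B_{3R/8}$, the same argument for $f_k$ gives $|\nabla_yc_k(x,y)|\le Ar$.

By (C1) and (C3), $|\nabla c_k(z,z)|^2\le2\Lambda(c_k(z,z)-\inf c_k)\le4\Lambda^2$ for every $z$. In either case, (C2) gives $|x-y|\le\Lambda(Ar+2\Lambda)$. Taking $C_0$ large proves the theorem. ∎

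### A.3 Proof of Theorem 2

**Part 1. Notation.** Constants $C$ now depend on $d,L,\Lambda,\lambda_*$. Multiplying all sources by one constant, assume $G(0)=1$. Let $\mathcal R$ denote the integral in (3), and put
$$\omega(x)=e^{-\alpha|x|},\qquad\epsilon=e^{-\alpha R/4},\qquad\chi=(\omega-\epsilon)_+,\qquad U=B_{R/4+2\ell}.$$
Then $\chi$ is supported in $B_{R/4}$, $\omega\le\chi+\epsilon$, and $\epsilon\int_UG\le\mathcal R$. The $2\ell$-neighbourhood of $U$ lies in $B_{3R/8}$. On $B(x,2\ell)$ we have $\frac12\omega(x)\le\omega\le2\omega(x)$ and $|\nabla\chi|\le2\alpha\omega(x)$.

Define
$$g_k=\phi_k'-\phi_k,\qquad s_k(x)=c_k(x,T_k(x))-\phi_k'(x)-f_k'(T_k(x))\ge0.$$
On $U$, identify $\mu_k$ with its density $e^{-\phi_k}p_k$, and set
$$\tilde\mu_k=e^{-\phi_k'}p_k,\qquad\underline\mu_k=\min(\mu_k,\tilde\mu_k),\qquad E_k=\int_U\omega\,(g_k^2+s_k)\,\underline\mu_k.$$
By Theorem 1, on $U$ we have $|g_k|\le2\ell^2$, $|\nabla g_k|\le2\ell$ and $s_k\le4\ell^2$. The three densities are comparable to $G$, and their logarithms are $2\ell$-Lipschitz. By (C2), $|T_k-T_k'|\le\Lambda|\nabla g_k|$. We drop the index $k$ when possible.

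**Part 2. Two lemmas.** In both, $W\ge0$ is Lipschitz and supported in $B_{R/4}$.

**Lemma 1.** *For every $t>0$,*
$$\int W|g||\nabla g|\le\sqrt d\,\Big[16\ell\int Ws+\int(W+|\nabla W|)\,g^2\Big], \tag{5}$$
$$\int W|\nabla g|\le2\sqrt d\,\Big[\frac1t\int Ws+t\ell\int(W+|\nabla W|)\Big]. \tag{6}$$

*Proof.* The idea is to use second differences with a step proportional to $g(x)$ itself.

For a.e. $x$ and every $z$, we have $f'(T(x))\le c(x+z,T(x))-\phi'(x+z)$. By (C1),
$$s(x)\ge\phi'(x+z)-\phi'(x)-z\cdot\nabla\phi(x)-\tfrac\Lambda2|z|^2=z\cdot\nabla g(x)-b(z),$$
where
$$b(z)=\tfrac\Lambda2|z|^2-\phi'(x+z)+\phi'(x)+z\cdot\nabla\phi'(x).$$
By (1), $b\ge0$. Using both $z$ and $-z$, we obtain
$$|z\cdot\nabla g(x)|\le s(x)+b(z)+b(-z)=s(x)+\Lambda|z|^2-\big[\phi'(x+z)+\phi'(x-z)-2\phi'(x)\big]. \tag{7}$$

Fix a unit vector $e$ and a Lipschitz function $t(x)$ on $U$ with $|t|\le\ell$. Define
$$H(x)=\int_0^{t(x)}\big[\phi'(x+\sigma e)-\phi'(x-\sigma e)\big]d\sigma.$$
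Then $H$ is Lipschitz, $|H|\le\ell t^2$, and almost everywhere
$$\partial_eH=\big[\phi'(x+te)+\phi'(x-te)-2\phi'(x)\big]+\partial_et\,\big[\phi'(x+te)-\phi'(x-te)\big].$$
The last bracket is at most $2\ell|t|$ in absolute value. Put $z=t(x)e$ in (7), multiply by $W$, and integrate $\partial_eH$ by parts. Since $\Lambda\le\ell$,
$$\int W|t\,\partial_eg|\le\int Ws+\ell\int(W+|\nabla W|)\,t^2+2\ell\int W|t\,\partial_et|. \tag{8}$$

Choose $t=g/(4\ell)$. The last term of (8) is then exactly half of the left side, so
$$\int W|g\,\partial_eg|\le8\ell\int Ws+\tfrac12\int(W+|\nabla W|)\,g^2.$$
The average of $|v\cdot e|$ over the unit sphere is at least $|v|/(2\sqrt d)$. Averaging over $e$ proves (5).

A constant $t\le\ell$ in (8) gives (6) in the same way. For $t>\ell$, (6) follows from $|\nabla g|\le2\ell$. ∎

Let $o(x)$ be the sum of three quantities: $\delta$, the diameter of the set of supergradients of $\phi$ at points of $B(x,\delta)$, and the corresponding diameter for $\phi'$. On $U$ we have $o\le C$.

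**Lemma 2.** $\int Wo\le C\delta\int(W+|\nabla W|)$.

*Proof.* Let $u=\frac\Lambda2|\cdot|^2-\phi$, which is convex. Fix $x$, and let $v\ge0$ be $u$ minus a supporting affine function at $x$. The mean $M(t)$ of $v$ over the sphere of radius $t$ about $x$ is convex in $t$, and $M(0)=0$. Hence $M(t)$ is at most $t$ times its right derivative. By the divergence theorem,
$$M(t)\le Ct^{2-d}\,\Delta u(B(x,t)).$$
Since $v$ is nonnegative and subharmonic, the Poisson formula gives $v\le CM(3\delta)$ on $B(x,2\delta)$. Its subgradients on $B(x,\delta)$ therefore have norm at most $C\delta^{1-d}\Delta u(B(x,3\delta))$.

Let $W_\delta$ be the average of $W$ over balls of radius $3\delta$. By Fubini's theorem and integration by parts,
$$\int W(x)\,\delta^{-d}\Delta u(B(x,3\delta))\,dx=C\int W_\delta\,d(\Delta u)=C\int\big(\Lambda d\,W_\delta+\nabla W_\delta\cdot\nabla\phi\big)\le C\int(W+|\nabla W|).$$
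Passing from $u$ to $\phi$ adds at most $2\Lambda\delta$ to the diameter. The same argument applies to $\phi'$. ∎

**Part 3. The energy inequality.** On $\gamma_k$ we have $g_k(x)+s_k(x)=(f_k-f_k')(y)$ for $x\in U$. On $\gamma_k'$ we have $g_k(x)\ge(f_k-f_k')(y)$. Multiply by $\lambda_k\chi(y)$, integrate and sum over $k$. The right sides vanish by congruence, and only $x\in U$ contributes by Theorem 1. Thus
$$\sum_k\lambda_k\int_U\chi(T_k)(g_k+s_k)\mu_k=0\le\sum_k\lambda_k\int\chi(y)g_k(x)\,d\gamma_k'. \tag{9}$$
Define
$$\rho_k=\int\chi(y)g_k(x)\,d\gamma_k'-\int_U\chi(T_k')\,g_k\,\tilde\mu_k.$$
This remainder vanishes if $\mathbb P_k'=\mathbb P_k$ on $B_R$. Inequality (9) becomes
$$\sum_k\lambda_k\int_U\Big[\chi(T_k)s_k\mu_k+g_k\big(\chi(T_k)\mu_k-\chi(T_k')\tilde\mu_k\big)\Big]\le\sum_k\lambda_k\rho_k. \tag{10}$$

Let $T^\circ=T$ where $\mu\ge\tilde\mu$, and $T^\circ=T'$ elsewhere. Then
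$$g\big(\chi(T)\mu-\chi(T')\tilde\mu\big)=\chi(T^\circ)\,g\,(\mu-\tilde\mu)+g\big(\chi(T)-\chi(T')\big)\underline\mu.$$
Since $\tilde\mu=e^{-g}\mu$, we have $g(\mu-\tilde\mu)\ge g^2\underline\mu$. The integrand in (10) is therefore at least
$$\big(\tfrac12\omega-\epsilon\big)(g^2+s)\underline\mu-2\alpha\Lambda\,\omega\,|g||\nabla g|\,\underline\mu.$$

Apply (5) with $W=\chi\underline\mu$, for which $W+|\nabla W|\le4\ell\omega\underline\mu$. Using $\omega\le\chi+\epsilon$,
$$\int_U\omega|g||\nabla g|\,\underline\mu\le16\sqrt d\,\ell\,E+C\mathcal R.$$
Our choice of $\alpha$ makes $32\alpha\Lambda\sqrt d\,\ell=\frac14$. Hence
$$\tfrac14\sum_k\lambda_kE_k\le\sum_k\lambda_k\rho_k+C\mathcal R. \tag{11}$$

**Part 4. The remainder.** Only grid cells meeting $B_{R/4+\ell}$ contribute to $\rho$, and they lie in $U$. For such a cell $D$, put
$$q=\mathbb P'(D)/\mathbb P(D),\qquad F(x,y)=g(x)\chi(y)e^{-\phi'(x)}.$$
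Then $\int_{D\times\mathcal Y}\chi g\,d\gamma'=\mathbb P'(D)\bar F$, where $\bar F$ is an average of $F$ over primed contact pairs $(x',y')$ with $x'\in D$. If $\mathbb P'(D)=0$, take any such average. The contribution of $D$ to $\rho$ is
$$\int_D\big[(q-1)\bar F+\bar F-F(x,T'(x))\big]p(x)\,dx. \tag{12}$$

For a.e. $x\in D$ and every such pair, (C1), (C2) and the definition of $o$ give
$$|y'-T'(x)|\le Co(x),\qquad|g(x')-g(x)|\le\delta\big(|\nabla g(x)|+o(x)\big).$$
Also $|\phi'(x')-\phi'(x)|\le\ell\delta$ and $|q-1|\le2h+h^2$. Summing (12) over cells,
$$|\rho|\le C\int_U\omega G\,\Big[(|g|+\delta)h+h^2+\delta|\nabla g|+(|g|+\delta)o\Big]. \tag{13}$$

Lemma 2 with $W=\chi G(|g|+\delta)$ yields
$$\int_U\omega G(|g|+\delta)o\le C\delta\int_U\omega G\big(|g|+\delta+|\nabla g|\big)+C\mathcal R.$$
For $\theta\in(0,1)$, inequality (6) with $W=\chi G$ and $t=\delta/\theta$ yields
$$\delta\int_U\omega G|\nabla g|\le C\theta E+C\mathcal R/\theta.$$
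Young's inequality handles the other terms of (13). Thus $|\rho_k|\le C\theta E_k+C\mathcal R/\theta$. For small $\theta$, (11) gives $E_k\le C\mathcal R$ for every $k$.

**Part 5. Conclusion.** On $B_{6\ell}$, both $\omega$ and $G$ are comparable to $1$. So $\int_{B_{6\ell}}(g^2+s)\le C\mathcal R$. Apply (6) with $W_0=\min\{1,(6\ell-|x|)_+\}$ and $t=\sqrt{\mathcal R}$ to get
$$\int_{B_{5\ell}}\big(|g|+|\nabla g|\big)\le C\sqrt{\mathcal R}.$$
This bounds the first part of $\mathrm{Err}$. For a test function $\zeta$, it also gives
$$\Big|\int\zeta\,d\nu-\int_U\zeta(T_1')\tilde\mu_1\Big|\le C\sqrt{\mathcal R}.$$

Finally, repeat (12) with $F=\zeta(y)e^{-\phi_1'(x)}$:
$$\Big|\int\zeta\,d\nu'-\int_U\zeta(T_1')\tilde\mu_1\Big|\le C\int_{B_{5\ell}}\big(|q-1|+o\big).$$
Here $|q-1|=h(\sqrt q+1)$, and $\int_{B_{5\ell}}q\le C$ by (2). By Cauchy–Schwarz, the first term is at most $C\sqrt{\mathcal R}$. By Lemma 2 with $W_0$, the second is at most $C\delta\le C\sqrt{\mathcal R}$. ∎

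### A.4 Proofs of Corollaries 1 and 2

For Corollary 1, apply Theorem 2 to $(\mathbb P_k'/a_k)$. Then $h_k=0$, and we may let $\delta\to0$. Hölder's inequality gives $\int_{B_R}G\le1$.

For Corollary 2, apply Chernoff's bound to each source and each unit cube in $B_R$. Except with probability $2K(2R)^de^{-np_0/8}$, all ratios in (2) lie in $[\frac12,2]$, so $(\mathbb P_k')$ is controlled.

For each grid cell $D\subset B_R$,
$$\mathbb E\Big(\sqrt{\mathbb P_k'(D)}-\sqrt{\mathbb P_k(D)}\Big)^2\le\frac{\operatorname{Var}\mathbb P_k'(D)}{\mathbb P_k(D)}\le\frac1n.$$
The integral $\mathcal R$ does not depend on the added points, and
$$\mathbb E\,\mathcal R\le C\kappa\Big[\delta^2+\frac{\delta^{-d}}{np_0}+R^de^{-\alpha R/4}\Big].$$
Take $\delta=(np_0)^{-1/(d+2)}$ and apply Markov's inequality. ∎

### A.5 Proofs of Theorems 3 and 4

In both parts of Theorem 3, $\mathbb P_1=\mathbb P_2$ is Lebesgue measure on $\mathcal Y$. Its solution is $f_k=0$, with $T_k(x)=x$ on $\mathcal Y$.

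*Proof of Theorem 3(a).* Let $\mathcal Y=[-R-1,R+1]^d$ and $\varepsilon=e^{-R-1}$. Let $F$ solve
$$\ddot F=\tanh F,\qquad F(0)=\varepsilon,\qquad\dot F(0)=0.$$
Then $\varepsilon\le F(t)\le\varepsilon\cosh t$. For $|t|\le R+1$ it follows that $|t|\tanh\varepsilon\le|\dot F(t)|\le\frac12$.

Set $f_1'(y)=F(y_1)=-f_2'(y)$. Since $|\ddot F|<1$, the pairs $(y\mp\dot F(y_1)e_1,\,y)$ are contact pairs, with the upper sign for $k=1$. Let $\mathbb P_k'$ be Lebesgue measure on the image of $\mathcal Y$ under $y\mapsto y\mp\dot F(y_1)e_1$. Both images contain $B_R$ and have volume $O(R^d)$.

The pushforward of $e^{-\phi_k'}\mathbb P_k'$ by $T_k'$ has density
$$e^{-\dot F^2/2\pm F}(1\mp\tanh F)=e^{-\dot F^2/2}/\cosh F.$$
This is the same for both $k$, so we have a solution. On $B_1$ it satisfies $|T_1'(x)-x|\ge|x_1|\tanh\varepsilon$. ∎

*Proof of Theorem 3(b).* Let $\mathcal Y=B_{R+1}$, with volume $V$. Add an atom of mass $M=e^{5R^2}$ to the first source at $z=(R+1)e_1$.

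Each $\phi_k'$ oscillates by at most $b=2(R+1)^2$ on $\mathcal Y$. So the fraction of $\mu_1'$ away from $z$ is at most $Ve^b/M$. By (4), $y$ is the midpoint of $x_1$ and $x_2$ for $\gamma'$-almost every tuple. Hence $T_2'(x)=(x+z)/2$, except on a set carrying at most this fraction of $\mu_2'$. That set has Lebesgue measure at most $V^2e^{2b}/M$, which tends to zero. ∎

*Proof of Theorem 4.* Let $w=\nabla\overline\psi$. It is continuous, nonnegative and nondecreasing, with $w(0)=1$. If $w(u+t)=w(u)w(t)$ for all $u,t$, then $w(t)=e^{t/\tau}$ for some $\tau>0$, and $\psi$ is a KL generator. So we can choose $u,t$ for which this identity fails.

Put $b=\max(|u|,|t|)$ and $v(x)=b\sin(\pi x_1)$. Use the admissible cost $\frac12|x-y|^2+v(x)$ for every $k$. For $a\in\{0,u\}$, choose $z_a\notin B_R$ with $v(z_a)=a$. Let all sources equal the probability measure $\mathbb P^a$ proportional to $\mathrm{Leb}|_{B_R}+R^{d+1}\delta_{z_a}$, and let $\mathcal Y$ contain the supports.

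Choose $m\in[-b,b]$ with $\int w(m-v)\,d\mathbb P^a=1$. By Fenchel's inequality, $w(m-v)\mathbb P^a$ is the unique probability measure $\sigma$ minimizing
$$\int v\,d\sigma+\int\psi(d\sigma/d\mathbb P^a)\,d\mathbb P^a.$$
The quadratic part of the cost vanishes only on the diagonal. So this measure is also the unique barycenter.

As $R\to\infty$, the mass of the atom in $\mathbb P^a$ tends to one. Hence $w(m-a)\to1$ and $m\to a$. The barycenter conditioned on $B_1$ therefore tends to the density proportional to $w(a-v)$.

If the two limits agreed, then $w(u-v)=C\,w(-v)$ on $B_1$. A point with $v=0$ gives $C=w(u)$. A point with $v=-t$ then contradicts the choice of $u,t$. ∎

### A.6 Proof of Theorem 5

Keep the notation $g_k$ and $U$. By Theorem 1, on $U$ the function $g_k$ is bounded, and both $\mu_k$ and $\mu_k'=e^{-g_k}\mu_k$ are comparable to $\mathbb P_k$.

*Proof of (a).* For $t\in(0,1]$, put $S_1=\{\lambda_1g_1>t\}$ and $S_2=\{\lambda_2g_2<-t\}$. By (4), $\lambda_1g_1(x_1)+\lambda_2g_2(x_2)$ is nonpositive on $\gamma$ and nonnegative on $\gamma'$. The same is therefore true of $1_{S_1}(x_1)-1_{S_2}(x_2)$.

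For $0<a\le\alpha$, let $\epsilon=e^{-aR/4}$ and $\chi=(e^{-a|\cdot|}-\epsilon)_+$. Then
$$\int\chi(y)\big(1_{S_1}(x_1)-1_{S_2}(x_2)\big)\,d(\gamma-\gamma')\le0.$$
Replace $\chi(y)$ by $\chi(x_k)$ in the term with index $k$, using $|x_k-y|\le\ell$. This gives
$$ct\sum_k\int_{S_k}\chi\,d\mathbb P_k\le\sum_k\int_{S_k}\chi\,|1-e^{-g_k}|\,d\mu_k\le Ca\sum_k\int_{S_k\cap U}(\chi+\epsilon)\,d\mathbb P_k.$$
Take $a=c_1t$ with $c_1$ small, and absorb the $\chi$ term on the right. We obtain
$$\mathbb P_k(S_k\cap B_{3\ell})\le CR^de^{-c_1tR/4}.$$
Exchanging the two solutions treats the opposite signs. Hence $I\le C(t+R^de^{-c_1tR/4})$. Choose $t=4(d+1)(\log R)/(c_1R)$. If this exceeds $1$, the claim follows from $I\le C$. ∎

*Proof of (b).* Let
$$\eta(x)=\min\Big\{1,\ \frac{\log_+(R/(4|x|))}{\log(R/(12\ell))}\Big\},\qquad j(x)=\sup_{y\in B(x,\ell)}|\eta(y)-\eta(x)|.$$
Then $\eta=1$ on $B_{3\ell}$. The function $j$ vanishes outside $U$ and is at most $C/((1+|x|)\log R)$. For $d\le2$, (2) gives $\int j^2d\mathbb P_k\le C/\log R$.

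We have $g_k(x)\le(f_k-f_k')(y)$ on $\gamma_k$, and the reverse inequality on $\gamma_k'$. By congruence,
$$\sum_k\lambda_k\int\eta(y)^2g_k(x)\,d(\gamma_k-\gamma_k')\le0.$$
Replace $\eta(y)$ by $\eta(x)$ and use $g(1-e^{-g})\ge cg^2$ for bounded $g$:
$$\sum_k\int\eta^2g_k^2\,d\mathbb P_k\le C\sum_k\int(2\eta j+j^2)|g_k|\,d\mathbb P_k.$$
By Young's inequality, the left side is at most $C/\log R$. Cauchy–Schwarz finishes the proof. ∎

*Proof of (c).* It suffices to treat $K=3$ with equal weights. For larger $K$, split the third source into identical copies that share its weight. We call $k$ the *colour* of an atom of source $k$, and take $\mathcal Y$ to be a large ball.

**Part 1. A binary tree in $\mathbb Z^3$.** The root is the origin, and we build the tree upwards in $\lceil R\rceil$ stages. Stage $j\ge0$ starts with $2^j$ endpoints filling a horizontal rectangular grid. Its shorter side has $n=2^{\lfloor j/2\rfloor}$ points.

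In each row parallel to that side, extend the endpoint in column $i\in\{0,\dots,n-1\}$ as follows. Go up $n-i$ steps, sideways to column $2i$, and up $i+1$ steps. Then branch: one branch goes up one step, and the other goes to column $2i+1$ and then up one step. The new endpoints fill a grid in which this side has doubled.

These paths are disjoint. Before the branching, a common point of paths $i<i_1$ would have column at least $i_1$. On path $i$ its height within the stage is then at least $n-i>n-i_1$. On path $i_1$ this forces column $2i_1$, which path $i$ never reaches. The branching steps use distinct pairs of columns.

Every path from the root uses at most $4\cdot2^{j/2}$ edges in stage $j$. The terminal leaves lie outside $B_R$, and the tree has $O(4^R)$ edges. Colour the edges so that the colour is unchanged at vertices of degree two, and all three colours meet at each branch vertex.

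**Part 2. Atoms and tight triples.** View $\mathbb Z^3$ as a subset of $\mathbb R^d$, and place atoms as follows:

- At each vertex, put one atom of each colour incident to it.
- At the midpoint of each edge, put atoms of the two colours different from that of the edge.
- At the centre of each unit cube in $B_R$, put atoms of all three colours.

Set $\phi=1/24$ on midpoint atoms and $\phi=0$ on the others. For a triple with one atom of each colour, let $S=4\sum_{i<j}|x_i-x_j|^2$, an integer, and let $b$ be its number of midpoint atoms. Then
$$\min_y\sum_k\tfrac16|x_k-y|^2=\frac S{72},\qquad\tfrac13\sum_k\phi(x_k)=\frac b{72}.$$
If the three atoms coincide, then $S=b=0$. Otherwise $S\ge2$, and $b=3$ forces $S\ge4$. So always $S\ge b$.

Equality holds for exactly three kinds of triples, which we call *tight*: those at a cube centre, those at a branch vertex, and *half-edges*. A half-edge consists of a midpoint pair and the atom of the remaining colour at one endpoint of its edge. Every other triple has slack at least $1/72$.

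We use the following criterion. Suppose values $\phi$ on the atoms satisfy $\frac13\sum_k\phi(x_k)\le S/72$, with equality on tight triples. Give the tight triples any positive masses, and define each source as $e^{\phi}$ times the corresponding marginal. Sending each triple to its mean then gives a solution whose potentials equal $\phi$ on the atoms.

To verify this, let $\hat f_k(y)$ be the minimum of $\frac12|x-y|^2-\phi(x)$ over atoms of colour $k$. The sum $\sum_k\hat f_k$ is nonnegative. At the mean of a tight triple it vanishes, and the atoms of that triple attain the three minima. So $f_k=\hat f_k-\frac13\sum_j\hat f_j$ has the required properties.

Define $(\mathbb P_k)$ by giving mass $1$ to every tight triple.

**Part 3. The perturbation.** Fix a small $t_0\in(0,1/72]$. For an edge separated from the root by $j$ branch vertices, put $t_j=(-\frac12)^jt_0$. Set $g=t_j$ on its endpoint atoms of its own colour, and $g=-t_j/2$ on its midpoint atoms. Set $g=0$ at cube centres. Then $g$ sums to zero on every tight triple, and $|g|\le1/72$. Hence $\phi'=\phi+g$ also satisfies the criterion.

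The tight triples on the tree themselves form a rooted tree. Each shares with its parent either one vertex atom or one midpoint pair. Every tree atom, except at the root and the terminal leaves, is shared in exactly one such way.

Give the first half-edge mass $e^{-t_0}$. Give each later triple mass $2e^{-g}$ minus the mass of its parent, with $g$ evaluated on the shared atoms. Keep mass $1$ at cube centres. Each step increases the distance of the mass from $1$ by at most $4|g|$. All masses therefore differ from $1$ by at most
$$Ct_0\sum_{j\ge0}2^{j/2}\,2^{-j}\le\tfrac12,$$
provided $t_0$ is a small absolute constant.

The criterion now defines $(\mathbb P_k')$ and its solution. By construction, $\mathbb P_k'=\mathbb P_k$ except at the terminal leaves. Every unit cube in $B_R$ has mass between $1$ and $15<e^3$ in each colour, and the total mass is $O(4^R)$. So both families are controlled for large $R$, with $L=0$. The root atom has mass $1$ and $\phi'-\phi=t_0$ there. Hence $I\ge t_0$. ∎

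## B Limitations and Future Research Directions

Theorem 2 needs a common region on which all sources have positive densities and which the barycenter is allowed to occupy. It does not cover barycenters confined to a low-dimensional generative manifold, or degenerate costs such as the shape and colour costs of Gazdieva et al. For narrow, widely separated Gaussians, $L$ is large and the bound is weak.

The decay length is polynomial in $d$, but our prefactor $C$ grows at least exponentially in $d+L^2$. We do not claim optimal dependence on $d$, $L$ or $\lambda_*$, nor optimal rates in Corollary 2 and Theorem 5(a,b). Finally, the results concern exact solutions. Whether adversarially trained networks inherit this locality remains open.
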